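# When the Incoherence Penalty Makes a Dictionary Coherent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incoherent dictionary learning adds the penalty $\|D^\top D-I\|_F^2$ to a sparse coding objective in order to lower the mutual coherence. We show that, for data on a union of random subspaces, it does the opposite over a wide range of dictionary sizes. Consider $m/2$ planes in $\mathbb R^n$ and $m$ atoms. The dictionaries selected by the penalty are more coherent than orthonormal bases of the planes once the redundancy $m/n$ exceeds two, initially by a factor of at least $\sqrt{m/2n}$ to leading order. At $m\sim n^2/(4\log n)$, all of them acquire parallel atoms. This collapse ends at a second sharp threshold, $m\approx1.252\,n^2$. We determine both thresholds, and the conditioning on either side, for subspaces of every fixed dimension.

**Keywords:** mutual coherence, dictionary learning, frame potential, phase transition

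## 1 Introduction

Sparse coding represents each column of a data matrix $Y$ by a few atoms of a dictionary $D=(d_1,\dots,d_m)\in\mathbb R^{n\times m}$. Standard guarantees for recovering such representations [17] require a small *mutual coherence*
$$\mu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|.$$
To obtain it, Bao, Quan and Ji [2], following [16], minimize
$$H(D,C)=\frac12\|Y-DC\|_F^2+\lambda\|C\|_0+\frac\alpha2P(D),\qquad P(D)=\|D^\top D-I\|_F^2, \tag{1}$$
over dictionaries with unit columns and codes with entries of magnitude at most $M$. They give an algorithm for (1) and a convergence analysis.

This paper asks which dictionaries (1) prefers when the data determine the subspaces that the atoms must span, but leave the bases free. One might expect the penalty to choose nearly orthonormal bases. We compute what it chooses instead.

### 1.1 Motivation and Main Contributions

**Motivation** *Subspace data leave a choice to the penalty.* Model (1) is applied in [2] to face recognition, where each class is commonly modelled by a low-dimensional subspace. All bases of that subspace represent a generic sample equally sparsely. The penalty can therefore act at almost no cost in fit.

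*The penalty measures a sum, while coherence is a maximum.* Bringing two atoms together enlarges one inner product, but may reduce the sum of squares of many others. Whether this trade pays depends on the size of the dictionary.

**Main Contributions** Theorem 1 shows that, in a range of the parameters, all near-minimizers of (1) are governed by a convex program. Theorem 2, the main result, solves this program asymptotically for random subspaces. As $m$ grows, the selected bases lose conditioning, then some become linearly dependent, and finally well-conditioned choices return. We obtain the leading constant in every phase. Section 4 gives data for which (1) recovers a planted incoherent dictionary at $\alpha=0$, and has only highly coherent near-minimizers once the penalty is switched on.

### 1.2 Related Work

**Frame Potential and Coherence** Up to a constant, $P$ is the frame potential, whose minimizers for $m\ge n$ are the unit norm tight frames [3]. The closest work is that of Livezey, Bujan and Sommer [10]. They prove that $P$ alone has *some* minimizers of coherence one when $m/n\ge2$ is an integer, alongside less coherent ones. They also observe duplicated atoms in experiments. Our results include the data term and concern *every* near-minimizer, so they show that the penalty forces coherence. Passing from vectors to their covariance matrices, as we do in Section 2, is familiar from frame completion [11] and multiuser water-filling [19].

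**Random Semidefinite Programs** Our second threshold is a relative of the ellipsoid fitting threshold, obtained in approximate form in [1] and in exact form in [4, 8, 14]. Here each random object is a subspace carrying a positive matrix of prescribed trace. We follow the Gaussian comparison strategy of [1], and take from Misiakiewicz and Wen [14] the splitting of a matrix into a low-rank part and a part of small operator norm. The interpolation uses Gaussian integration by parts as in [15, 9]. The first threshold is an extreme value phenomenon and needs a different argument.

## 2 Dictionaries Selected by the Penalty

We write $\mathbb S_k$ for the symmetric $k\times k$ matrices with the Frobenius inner product, $\mathbb S_k^0$ for the traceless ones, and $S^0$ for the traceless part of $S$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm.

### 2.1 Problem Formulation

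Let $W_1,\dots,W_q\subset\mathbb R^n$ be subspaces of dimension $r\ge2$, any two of which meet only in $0$. Let $U_i\in\mathbb R^{n\times r}$ be an orthonormal basis of $W_i$, and put $m=rq$. The data consist of $p$ unit vectors from each subspace.

A dictionary $D=(D_1,\dots,D_q)$ is *adapted* if each block $D_i$ consists of $r$ unit vectors of $W_i$. It is *selected* if it minimizes $P$ among adapted dictionaries. Let $\mathcal O$ be the set of selected dictionaries, and define
$$\delta(D)=\max_i\big(1-\lambda_{\min}(D_i^\top D_i)\big),\qquad \delta_*=\min_{D\in\mathcal O}\delta(D),\qquad \mu_*=\min_{D\in\mathcal O}\mu(D).$$
Thus $\delta=0$ for orthonormal blocks, and $\delta=1$ exactly when some block is linearly dependent. Gershgorin's theorem gives $\mu\ge\delta/(r-1)$.

Put $\mathcal K=\{Z\in\mathbb S_r^0:I+Z\succeq0\}$, and define $\Phi_i:\mathbb S_r\to\mathbb S_n^0$ by $\Phi_iS=U_iSU_i^\top-(\operatorname{tr}S/n)I$.

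**Proposition 1.** *The relations $D_iD_i^\top=U_i(I+Z_i)U_i^\top$ map the adapted dictionaries onto $\mathcal K^q$. An adapted dictionary is selected if and only if $Z$ solves*
$$\min_{Z\in\mathcal K^q}\|X(Z)\|_F^2,\qquad X(Z)=\sum_i\Phi_i(I+Z_i). \tag{2}$$
*Moreover, $\delta(D)\le\tau$ if and only if every $Z_i$ lies in $\tau\mathcal K$.*

*Proof.* By the Schur–Horn theorem, the positive semidefinite $r\times r$ matrices of trace $r$ are exactly the matrices $VV^\top$ with $V$ square and with unit columns. We have $X(Z)=DD^\top-(m/n)I$, so $P(D)=\|X(Z)\|_F^2+m^2/n-m$. Finally, $D_i^\top D_i$ and $I+Z_i$ have the same spectrum. ∎

### 2.2 Reduction of the Learning Model

Let $\nu(t)$ be the maximum, over $i$ and unit vectors $w\in W_i$, of the number of samples $y\in W_i$ with $|\langle y,w\rangle|\le t$.

**Theorem 1.** *[Reduction] For every $\varepsilon>0$ there is $K\ge1$, depending only on $\varepsilon$ and the subspaces, with the following property. Suppose that $\lambda,\alpha>0$ and*
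$$K\lambda\,\nu(K\sqrt\lambda)\le\alpha\le\lambda p/K,\qquad K\le M\le\infty. \tag{3}$$
*If a feasible pair satisfies $H(D,C)\le\inf H+\alpha/K$, then $D$ is within distance $\varepsilon$ of $\mathcal O$ after a permutation of its atoms.*

*Proof.* Fix a small $\eta\in(0,1)$, and let $P_*$ be the value of $P$ on $\mathcal O$. Some adapted dictionary has linearly independent blocks and penalty at most $P_*+\eta$. It represents all samples exactly, with $r$-sparse codes bounded independently of $Y$. Hence, for large $K$,
$$\inf H\le\lambda rqp+\tfrac\alpha2(P_*+\eta).$$

Now consider the given pair. Call $\frac12\|y-Dc\|^2+\lambda\|c\|_0$ the cost of a sample $y$ with code $c$. Take $K\ge\sqrt{2(r+1)}/\eta$ and write $\nu=\nu(K\sqrt\lambda)$. A sample of cost below $r\lambda$ lies within $\sqrt{2r\lambda}$ of the span of $r-1$ atoms. Each $W_i$ contains a unit vector orthogonal to this span. There are therefore at most $qm^r\nu$ such samples.

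Call $W_i$ *covered* if the orthogonal projection $\Pi$ onto the span of some $r$ atoms satisfies $\|(I-\Pi)U_i\|\le\eta$. If $W_i$ is not covered, then for each such $\Pi$ a top singular vector gives a unit $w\in W_i$ with $\|(I-\Pi)y\|\ge\eta|\langle y,w\rangle|$ on $W_i$. In that case at most $m^r\nu$ samples of $W_i$ cost less than $(r+1)\lambda$.

Summing the costs and using $\lambda\nu\le\alpha/K$, we obtain
$$\tfrac\alpha2P(D)+\lambda p\,\mathbf 1\{\text{some }W_i\text{ is not covered}\}\le\tfrac\alpha2(P_*+\eta)+\big((m+1)m^r+1\big)\alpha/K.$$
Since $\lambda p\ge K\alpha$, for large $K$ all subspaces are covered and $P(D)\le P_*+2\eta$.

A covering span has dimension $r$, and its largest principal angle with $W_i$ has sine at most $\eta$. Its $r$ atoms thus lie within $\eta$ of $W_i$. For small $\eta$, no atom is this close to two subspaces. So $D$, suitably permuted, is within $O(\eta)$ of an adapted dictionary of penalty $P_*+O(\eta)$. Compactness finishes the proof. ∎

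*Remark 1.* If any $r$ samples from one subspace are independent and $\lambda$ is small, (3) allows all $\alpha$ with $K(r-1)\le\alpha/\lambda\le p/K$. The penalty then outweighs the saving from aligning atoms with individual samples, but not the cost of giving up a subspace.

## 3 Coherence Analysis for Random Subspaces

From now on, $U_1,\dots,U_q$ are independent and uniformly distributed, $r$ is fixed, $n\to\infty$, and $n\le m\le n^{O(1)}$. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1.** *Let $G$ be a standard Gaussian vector in $\mathbb S_r^0$. For $0<\tau\le1$, put*
$$A(\tau)=\sup_Z\frac{\mathbb E\langle Z,G\rangle}{\sqrt{r+\mathbb E\|Z\|_F^2}},\qquad \kappa_r(\tau)=\frac{r}{2A(\tau)^2},\qquad \omega_r=\mathbb E\lambda_{\max}(G).$$
*The supremum is over random elements $Z$ of $\tau\mathcal K$, jointly distributed with $G$.*

Rescaling $Z$ into $\mathcal K$ turns the denominator into $(r\tau^{-2}+\mathbb E\|Z\|_F^2)^{1/2}$, with $\|Z\|_F\le r$. Hence $\kappa_r$ is a continuous, strictly decreasing bijection from $(0,1]$ onto $[\kappa_r(1),\infty)$.

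**Theorem 2.** *[Phase Diagram] Let $\theta=\frac2n\sqrt{(1-1/r)\,m\log m}$.*

- *(a) If $\limsup\theta\le1$, then $\delta_*/\theta\to1$ in probability.*
- *(b) If $\liminf\theta>1$ and $\limsup m/n^2<\kappa_r(1)$, then w.h.p. $\delta_*=1$. That is, every selected dictionary has a linearly dependent block.*
- *(c) If $m/n^2\to\kappa_r(\tau)$ with $0<\tau\le1$, then $\delta_*\to\tau$ in probability.*
- *(d) If $m/n^2\to\infty$, then $\delta_*=(1+o_P(1))\,n/(\omega_r\sqrt{2m})$.*

*In (c) with $\tau<1$, and in (d), the selected dictionaries are w.h.p. tight frames.*

*Proof.* See Appendix A.

Collapse therefore begins at $m\sim\frac{r}{r-1}\frac{n^2}{8\log n}$ and ends at $m\sim\kappa_r(1)n^2$.

*Remark 2.* As a function of one block, the penalty is a constant plus
$$\|Z_i\|_F^2+2\Big\langle Z_i,\sum_{j\ne i}U_i^\top D_jD_j^\top U_i\Big\rangle.$$
The first term favours an orthonormal basis. In the second, about $m$ contributions of size $1/n$ create a random force of size $\sqrt m/n$. Taking the worst block adds the factor $\sqrt{\log m}$ in (a).

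## 4 The Case of Planes

### 4.1 Setting and Constants

Let $r=2$. Then $\delta(D)$ is the largest absolute inner product within a block. Put $\mu_0=2\sqrt{(\log m)/n}$. For fixed unit vectors $u,v\in\mathbb R^2$ and $i\ne j$, we have $\mathbb P(|\langle U_iu,U_jv\rangle|>t)\le2e^{-nt^2/2}$. A union bound over pairs and over an arbitrarily fine fixed net of the circle gives $\max_{i\ne j}\|U_i^\top U_j\|\le(1+o_P(1))\mu_0$. With $U=(U_1,\dots,U_q)$, it follows that
$$\mu(U)\le(1+o_P(1))\mu_0,\qquad \delta_*\le\mu_*\le\max\{\delta_*,(1+o_P(1))\mu_0\}. \tag{4}$$

We have $\omega_2=\sqrt\pi/2$. Also, $A(\tau)$ is the supremum of $\mathbb E\langle z,h\rangle/(1+\mathbb E\|z\|^2)^{1/2}$ over $\|z\|\le\tau$, where $h$ is standard Gaussian in $\mathbb R^2$. Let $t>0$ solve
$$t=\tau^2\int_t^\infty e^{-s^2/2}\,ds,$$
and put $z_*=\tau h/\max(t,\|h\|)$. Integration in polar coordinates gives
$$\mathbb E\|z_*\|^2=2\tau^2t^{-2}(1-e^{-t^2/2}),\qquad \mathbb E\langle z_*,h\rangle=(t/\tau)(1+\mathbb E\|z_*\|^2).$$
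Since $z_*$ is the projection of $\tau h/t$ onto the disc, $\langle h-tz_*/\tau,z-z_*\rangle\le0$. Hence $\mathbb E\langle z,h\rangle\le(t/\tau)(1+\mathbb E\langle z,z_*\rangle)$, and Cauchy–Schwarz shows that $z_*$ is optimal. Thus
$$\kappa_2(\tau)=\big(t^2/\tau^2+2-2e^{-t^2/2}\big)^{-1}.$$
For $\tau=1$ we get $t\approx0.648$ and $\kappa_2(1)\approx1.252$.

### 4.2 Results

Theorem 2 and (4) give Table 1.

**Table 1.** The least coherence of a selected dictionary, to leading order in probability. Orthonormal bases of the planes achieve at most $\mu_0$.

| Number of atoms | $\mu_*$ |
|---|---|
| $2n\le m\le n^2/(4\log n)$ | $\mu_0\sqrt{m/2n}$ |
| $(1+\varepsilon)n^2/(4\log n)\le m\le(\kappa_2(1)-\varepsilon)n^2$ | exactly $1$, w.h.p. |
| $m\sim\kappa_2(\tau)n^2$ | $\tau$ |
| $n^2\ll m\le n^3/(6\pi\log n)$ | $n\sqrt{2/(\pi m)}$ |

The penalty can also undo a recovery that succeeds without it.

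**Proposition 2.** *Suppose that each column of $U$ occurs exactly twice among the samples, and that no other pair of samples is parallel. Given $\varepsilon>0$, take $K$ from Theorem 1, and let $M\ge K$ and $p\ge2K^2$. For all sufficiently small $\lambda$, the following hold up to signs and permutations of atoms.*

- *If $\alpha=0$ and $H(D,C)\le\inf H+\lambda/2$, then $D$ is within $\varepsilon$ of $U$.*
- *If $2K\lambda\le\alpha\le\lambda p/K$ and $H(D,C)\le\inf H+\alpha/K$, then $D$ is within $\varepsilon$ of $\mathcal O$. In particular, $\mu(D)\ge\mu_*-2\varepsilon$.*

*Proof.* For small $\lambda$ we have $\nu(K\sqrt\lambda)=2$, which gives the second claim.

At $\alpha=0$, the dictionary $U$ achieves the value $\lambda(2qp-2m)$. For $\lambda\le1/4$, every sample costs at least $\lambda$, and a sample costing less than $2\lambda$ lies within $\sqrt{2\lambda}$ of the line of an atom. The given pair must have at least $2m$ such samples. For small $\lambda$, a line is this close to two samples only if they form a repeated pair. The $m$ atoms must therefore lie near the $m$ different repeated lines. ∎

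In the second row of Table 1, switching on the penalty thus raises the coherence from nearly $0$ to nearly $1$ on the same data.

## 5 Summary and Conclusions

On random subspace data, the penalty in (1) accepts large inner products within a subspace in exchange for many small reductions between subspaces. We determined the resulting loss of conditioning and the two thresholds between which blocks collapse. The results concern near-global minimizers, noiseless data and $m=rq$, and the constant $K$ in Theorem 1 is not quantified. They do not identify the critical point that an algorithm reaches from an arbitrary start.

## Appendix A

We prove Theorem 2. Codes play no further role, and $c,C$ denote positive constants independent of $n$. Put
$$\sigma=\sqrt m/n,\qquad N=\dim\mathbb S_n^0,\qquad \epsilon=n^{-1/4},\qquad T=\sum_i\Phi_iI,\qquad T^{(i)}=T-\Phi_iI.$$
The map $\Phi_i$ has mean zero, is a contraction, and is an isometry on $\mathbb S_r^0$. Its adjoint is $\Phi_i^*x=U_i^\top xU_i$, and $(\Phi_i^*\Phi_iI)^0=0$. All solutions of (2) give the same matrix $X_*=X(Z)$.

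### A.1 Standard Estimates

Write $U_i=\Gamma_i(\Gamma_i^\top\Gamma_i)^{-1/2}$, with independent standard Gaussian $n\times r$ matrices $\Gamma_i$. For any $n\times n$ matrix $x$, put
$$\Psi_ix=\big(\Gamma_i^\top x\Gamma_i-(\operatorname{tr}x)I\big)/\sqrt2.$$

**(F1)** For fixed $B\in\mathbb S_n^0$ and $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\|\Phi_i^*B\|_F\le C(\|B\|_F\sqrt t+\|B\|t)/n.$$
This is the Hanson–Wright inequality for a uniform unit vector, applied to each entry by polarization. That inequality follows from its Gaussian version [18] by Jensen's inequality in the radial variable.

**(F2)** We have $\|T\|_F^2=(1+o_P(1))m$, $\mathbb E\|T\|_F^4\le Cm^2$ and $\|T\|=O_P(\sqrt{m/n})$. Indeed, $\|T\|_F^2=m(1-r/n)+2\sum_{i<j}\langle\Phi_iI,\Phi_jI\rangle$, and the summands are centred and uncorrelated, with variance $O(n^{-2})$. The last bound is subgaussian covariance estimation [18], applied to each of the $r$ column positions.

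**(F3)** Outside an event of probability $Ce^{-c\sqrt n}$, we have $\|\Gamma_i^\top\Gamma_i/n-I\|\le\epsilon$. Then, for all $x\in\mathbb S_n^0$,
$$\|(n/\sqrt2)\Phi_i^*x-\Psi_ix\|_F\le C\epsilon\|\Psi_ix\|_F.$$

**(F4)** For every fixed Lipschitz function $\phi$,
$$\mathbb E\sup_{\|x\|_F\le1}\Big|\frac1q\sum_i\phi(\Psi_ix)-\mathbb E\phi(\Psi_1x)\Big|\le\frac{Cn}{\sqrt q}.$$
Symmetrization and the vector contraction inequality [12] reduce this to the entries of $\Psi_ix$. Each entry is a linear functional of $x$ whose squared norm has mean $O(n^2)$, so Cauchy–Schwarz gives the bound. In particular, $\Omega=\sup_{\|x\|_F\le1}q^{-1}\sum_i\|\Psi_ix\|_F$ has bounded mean when $q\ge cn^2$. Here $x$ need not be symmetric.

**(F5)** For $x\in\mathbb S_n$ with $\|x\|_F=1$,
$$\mathbb P\big(\|(\Psi_1x)^0\|_F>t\big)\ge\tfrac1{12}\,\mathbb P\big(|\mathcal N(0,1)|>2t\big).$$
Indeed, an off-diagonal entry is $\gamma_1^\top x\gamma_2/\sqrt2$ for independent Gaussian vectors $\gamma_1,\gamma_2$, and Paley–Zygmund gives $\mathbb P(\|x\gamma_1\|^2\ge1/2)\ge1/12$. Since $\lambda_{\max}(S^0)\ge\|S^0\|_F/r$, it follows that
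$$\omega(x):=\mathbb E\lambda_{\max}\big((\Psi_1x)^0\big)\ge c\|x\|_F\qquad(x\in\mathbb S_n).$$

### A.2 The Range $m=o(n^2)$

Let $X^{(i)}$ be the optimal matrix in (2) when block $i$ is deleted. Let $\Pi_i$ be the orthogonal projection onto $\sum_{j\ne i}\Phi_j\mathbb S_r^0$, and put $\eta_i=\|\Pi_i\Phi_i\|$. Both $X^{(i)}$ and $\Pi_i$ are independent of $U_i$.

**Lemma 1.** *We have $\|X_*-X^{(i)}\|_F\le2r$. For every solution of (2), $Z_i$ is the Euclidean projection onto $\mathcal K$ of a matrix $-a_i\in\mathbb S_r^0$ with*
$$\|a_i-(\Phi_i^*X^{(i)})^0\|_F\le r\eta_i^2.$$

*Proof.* Put $s=\Phi_i(I+Z_i)$ and $\Delta=X_*-s-X^{(i)}$. Then $\Delta=\Pi_i\Delta$. The matrix $X_*-s$ is feasible for the deleted problem, and $X^{(i)}+s$ is feasible for the full one. The two optimality conditions give $\langle X^{(i)},\Delta\rangle\ge0\ge\langle X_*,\Delta\rangle$. Hence $\langle s+\Delta,\Delta\rangle\le0$, and
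$$\|\Delta\|_F\le\|\Pi_is\|_F\le r\eta_i\le r,\qquad \|\Phi_i^*\Delta\|_F\le r\eta_i^2.$$
With the other blocks fixed, $Z_i$ minimizes $\|Z\|_F^2+2\langle Z,a_i\rangle$ over $\mathcal K$, where $a_i=(\Phi_i^*(X^{(i)}+\Delta))^0$. ∎

For the next two lemmas assume $\sigma\to0$, and put
$$k=\min\{q,\lceil e^{1/\sigma^2}\rceil\},\qquad L=\log k,\qquad \beta=2\sqrt{1-1/r},\qquad b_i=(\Phi_i^*T)^0=(\Phi_i^*T^{(i)})^0.$$
Thus $L\to\infty$, $L=O(\log n)$ and $\sigma^2L=O(1)$.

**Lemma 2.** *Uniformly over the solutions of (2), $\max_{i\le k}\|a_i-b_i\|_F=o_P(\sigma\sqrt L)$.*

*Proof.* Fix a unit $S\in\mathbb S_r$ and condition on $\Pi_i$, whose rank is $O(q)$. By (F1), $\|\Pi_i\Phi_iS\|_F$ has mean $O(\sigma)$. It is a $2$-Lipschitz function of $U_i$. Concentration on the Stiefel manifold [13], applied to a basis of $\mathbb S_r$, gives $\mathbb P(\eta_i>C\sigma+t)\le Ce^{-cnt^2}$. Since $\sigma^2\ge1/n$,
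$$\mathbb E\eta_i^6\le C\sigma^6,\qquad \max_{i\le k}\eta_i^2=O_P(\sigma^2+L/n)=o_P(\sigma\sqrt L). \tag{5}$$

Because $0\in\mathcal K$, we have $\|X^{(i)}\|_F\le\|T^{(i)}\|_F$ and
$$\|Z_i\|_F\le\zeta_i:=\|\Phi_i^*X^{(i)}\|_F+r\eta_i^2.$$
By (F1), (F2) and (5), both $\zeta_i$ and $\|b_i\|_F$ have third moment $O(\sigma^3)$.

Put $B=X_*-T=\sum_j\Phi_jZ_j$. From $\|T+B\|_F\le\|T\|_F$ we get
$$\|B\|_F^2\le-2\langle B,T\rangle\le2\sum_j\zeta_j\|b_j\|_F.$$
Hence $\|B\|_F=O_P(\sigma^2n)$.

By Chevet's inequality [18], a Gaussian $q\times n$ matrix has $\ell_2\to\ell_3$ norm $O_P(\sqrt n+q^{1/3})$. After normalizing its rows, this gives $\sup_{\|v\|=1}(\sum_j\|U_j^\top v\|^3)^{2/3}=O_P(1+q^{2/3}/n)$. Hölder's inequality now yields
$$\|B\|\le\sup_{\|v\|=1}\sum_j\zeta_j\|U_j^\top v\|^2=O_P(\sigma q^{1/3}+\sigma^3n).$$

The matrix $B^{(i)}=X^{(i)}-T^{(i)}$ is independent of $U_i$ and lies within $3r$ of $B$. Apply (F1) with $t=2L$ and take a union bound. This gives
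$$\max_{i\le k}\|\Phi_i^*B^{(i)}\|_F=O_P\big(\sigma^2\sqrt L+(1+\sigma q^{1/3})L/n+\sigma^3L\big)=o_P(\sigma\sqrt L).$$
Lemma 1 and (5) complete the proof. ∎

**Lemma 3.** *We have $\max_{i\le k}\lambda_{\max}(b_i)=(\beta+o_P(1))\sigma\sqrt L$.*

*Proof.* Consider any deterministic sequence $R\in\mathbb S_n^0$ with $\|R\|_F^2\sim m$ and $\|R\|\le\epsilon\sqrt m$. Put $\xi=\Gamma_1^\top R\Gamma_1/\sqrt{mL}$. If $R$ has eigenvalues $t_l$ and $S\in\mathbb S_r$ has eigenvalues $s_j$, then
$$\frac1L\log\mathbb Ee^{L\langle S,\xi\rangle}=-\frac1{2L}\sum_{j,l}\log\big(1-2s_jt_l\sqrt{L/m}\big)\longrightarrow\|S\|_F^2.$$
By the Gärtner–Ellis theorem [5], $\xi$ satisfies a large deviation principle with speed $L$ and rate $\|\xi\|_F^2/4$. By (F3), so does the exponentially equivalent sequence $\Phi_1^*R/(\sigma\sqrt L)$. The least squared norm of a traceless matrix with top eigenvalue $u>0$ is $u^2r/(r-1)$. Therefore
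$$\mathbb P\big(\lambda_{\max}((\Phi_1^*R)^0)>u\sigma\sqrt L\big)=k^{-u^2/\beta^2+o(1)}. \tag{6}$$

By (F2), w.h.p. all the $T^{(i)}$ satisfy the hypotheses on $R$, with a common deterministic error tending to zero. A union bound using (6) with $u>\beta$ proves the upper estimate.

For the lower estimate, put $k'=\lfloor k/L^2\rfloor$, $T'=\sum_{j\le k'}\Phi_jI$ and $R=T-T'$. Again $R$ satisfies the hypotheses w.h.p. Given $R$, the matrices $\Phi_i^*R$ with $i\le k'$ are independent. Since $k'=k^{1-o(1)}$, for $u<\beta$ the event in (6) occurs for one of them w.h.p. Finally, $\|T'\|_F=O_P(\sqrt{k'})$, so (F1) applied to $T'-\Phi_iI$ gives
$$\max_{i\le k'}\|b_i-(\Phi_i^*R)^0\|_F=O_P(\sqrt{k'}L/n)=O_P(\sigma).\qquad∎$$

Projection onto $\mathcal K$ fixes its points and sends all other points to its boundary. Hence $-\lambda_{\min}(Z_i)=\min\{1,\lambda_{\max}(a_i)\}$. The three lemmas give, uniformly over the solutions of (2),
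$$\max_{i\le k}\big(-\lambda_{\min}(Z_i)\big)=\min\{1,(\beta+o_P(1))\sigma\sqrt L\}. \tag{7}$$

### A.3 The Range $m\asymp n^2$

Assume $m/n^2\to\kappa\in(0,\infty)$, so that $q/N\to\rho=2\kappa/r$. Let $\mathcal G_i:\mathbb S_n\to\mathbb S_r$ be linear maps with independent standard Gaussian entries in orthonormal bases, independent of each other and of the $\Gamma_i$.

**Lemma 4.** *Fix a Lipschitz function $f$ on $\mathbb S_r$. Let $y\in\mathbb S_n$ satisfy $\|y\|_F\le1$. Let $\mathcal X\subset\mathbb S_n$ be a nonempty compact set on which $\|x\|_F\le1$, $\|x\|\le\epsilon$ and $|\langle x,y\rangle|\le\epsilon$. Put*
$$F=\max_{x\in\mathcal X}\frac1q\sum_if(\Psi_iy+\Psi_ix),\qquad F^G=\max_{x\in\mathcal X}\frac1q\sum_if(\Psi_iy+\mathcal G_ix).$$
*For each $t>0$ and all large $n$, we have $\mathbb P(|F-\mathbb EF^G|>t)\le e^{-c(t)q}$, uniformly in $y$ and $\mathcal X$.*

*Proof.* We first compare the means. Put $w=\epsilon^{-1/2}$. Replace $\mathcal X$ by a $(1/w)$-net inside it, of size $e^{O(q\log n)}$. Mollify $f$ at scale $1/w$, so that its second derivatives are $O(w)$. Replace the maximum by
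$$\Theta(v)=\frac1{wq}\log\sum_x\exp\Big(w\sum_if(v_{i,x})\Big).$$
By (F4) and the analogous bound for the $\mathcal G_i$, these changes alter both means by $o(1)$.

Let $e,e'$ run over an orthonormal basis of $\mathbb S_r$, and let $\pi_x$ be the normalized weights of the terms in the sum over $x$. Then
$$|\partial_{i,e,x}\partial_{i,e',x'}\Theta|\le\frac{Cw}q\big(\pi_x\mathbf 1_{x=x'}+\pi_x\pi_{x'}\big). \tag{8}$$
Gaussian integration by parts gives $\mathbb E[\langle e,\Psi_ix\rangle\phi]=\mathbb E\langle x\Gamma_ie,\nabla_{\Gamma_i}\phi\rangle/\sqrt2$. Also $\nabla_{\Gamma_i}\langle e',\Psi_ix'\rangle=\sqrt2\,x'\Gamma_ie'$. Define
$$J_i^{ee'}(x,x')=\langle x\Gamma_ie,x'\Gamma_ie'\rangle=\langle e,e'\rangle\langle x,x'\rangle+\sqrt2\operatorname{tr}\big(e\,\Psi_i(xx')\,e'\big).$$
Along the path $v_{i,x}=\Psi_iy+\sqrt u\,\Psi_ix+\sqrt{1-u}\,\mathcal G_ix$, we obtain
$$\frac{d}{du}\mathbb E\Theta=\frac12\sum_{i,e,e',x,x'}\mathbb E\Big[\Big(J_i^{ee'}(x,x')-\langle e,e'\rangle\langle x,x'\rangle+\frac{J_i^{ee'}(x,y)}{\sqrt u}\Big)\partial_{i,e,x}\partial_{i,e',x'}\Theta\Big].$$
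The quantities $\|xx'\|_F$, $\|xy\|_F$ and $|\langle x,y\rangle|$ are all at most $\epsilon$. The right side of (8) does not depend on $i$, so we may sum over $i$ first. The derivative is then at most $Cw\epsilon\,u^{-1/2}(1+\mathbb E\Omega)$ in absolute value. Integrating over $0<u<1$ gives $\mathbb EF-\mathbb EF^G\to0$.

For concentration, put $\Gamma=(\Gamma_1,\dots,\Gamma_q)$. For symmetric $z$, Cauchy–Schwarz gives
$$\sum_i\|\Gamma_i^\top z\Gamma_i-\Gamma_i'^\top z\Gamma_i'\|_F\le\|z\|_F\,(\|\Gamma\|+\|\Gamma'\|)\,\|\Gamma-\Gamma'\|_F.$$
Thus $F$ is $C/\sqrt q$-Lipschitz on $\{\|\Gamma\|\le2\sqrt m\}$, whose complement has probability at most $e^{-cq}$. Apply Gaussian concentration to a Lipschitz extension. Its mean is $\mathbb EF+o(1)$, because both functions have polynomially bounded second moments. ∎

Let $\mathcal C_\tau=\{X(Z):Z\in(\tau\mathcal K)^q\}$. From now on take
$$f(S)=\min_{Z\in\tau\mathcal K}\langle I+Z,S\rangle=\operatorname{tr}S-\tau r\lambda_{\max}(-S^0).$$
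By (F3) and (F4), uniformly on the unit ball of $\mathbb S_n^0$,
$$\min_{X\in\mathcal C_\tau}\langle X,x\rangle=\sum_if(\Phi_i^*x)=\frac{\sqrt2\,q}n\Big(\frac1q\sum_if(\Psi_ix)+o_P(1)\Big). \tag{9}$$

We also use Gordon's inequalities [6, 7]. Let $\mathcal G$ be a standard Gaussian matrix, let $g,h$ be independent standard Gaussian vectors in its domain and target, and let $\mathcal S$ be a compact subset of the target that omits $0$. For $s\ge0$ and any fixed $v$,
$$\mathbb E\max_{\|x\|=s}\min_{S\in\mathcal S}\langle S,\mathcal Gx+v\rangle\le\mathbb E\min_{S\in\mathcal S}\big(s\|S\|\|g\|+\langle S,sh+v\rangle\big)+s\max_{S\in\mathcal S}\|S\|, \tag{10}$$
$$\mathbb E\min_{S\in\mathcal S}\frac{\|\mathcal G^*S\|}{\|S\|}\ge\mathbb E\|g\|-\mathbb E\max_{S\in\mathcal S}\frac{\langle S,h\rangle}{\|S\|}. \tag{11}$$
The last term of (10) accounts for the auxiliary scalar Gaussian in Gordon's comparison. We apply both with $\mathcal G=(\mathcal G_i)_i$ and $\mathcal S=(I+\tau\mathcal K)^q$, using Euclidean norms. Thus $\|S\|^2=\sum_i\|S_i\|_F^2$ lies between $rq$ and $r^2q$.

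**Lemma 5.** *If $\kappa>\kappa_r(\tau)$, then w.h.p. $0\in\mathcal C_\tau$. If $\kappa<\kappa_r(\tau)$, then w.h.p. $\operatorname{dist}(0,\mathcal C_\tau)\ge cn$.*

*Proof.* Suppose first that $\kappa>\kappa_r(\tau)$, that is, $A(\tau)>\rho^{-1/2}$.

Split a matrix of Frobenius norm one into the part with eigenvalues of modulus above $\epsilon$, which has rank at most $\sqrt n$, and the remainder. Approximate the first part by an element $y$ of an $\epsilon$-net of the matrices of rank at most $\sqrt n$ in the unit ball. Shrink the remainder until its Frobenius norm is the next lower multiple $s$ of $\epsilon$. The original matrix is then within $2\epsilon$ of $y+\mathcal X_{y,s}$, where $\|y\|_F+s\ge1/2$ and
$$\mathcal X_{y,s}=\{x\in\mathbb S_n:\|x\|_F=s,\ \|x\|\le\epsilon,\ |\langle x,y\rangle|\le\epsilon\}.$$
Discretizing eigenvalues and eigenvectors shows that $e^{O(n^{3/2}\log n)}=e^{o(q)}$ pairs $(y,s)$ suffice.

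Fix such a pair. Enlarge $\mathcal X_{y,s}$ to the sphere of radius $s$, and apply (10) conditionally on $v=(\Psi_iy)_i$. By Definition 1 and symmetry, we can couple $Z_i^*\in\tau\mathcal K$ to $h_i$, independently of $\Gamma$, so that
$$\mathbb E\langle Z_i^*,h_i\rangle+\rho^{-1/2}\big(r+\mathbb E\|Z_i^*\|_F^2\big)^{1/2}=-c_0<0.$$
Let $Z_i'$ attain the minimum defining $f(\Psi_iy)$. Insert $S_i=I+(1-u)Z_i^*+uZ_i'$ on the right of (10). The mixed terms have mean zero, so Cauchy–Schwarz and the triangle inequality in $L^2$ give
$$\mathbb EF^G\le s\big(-(1-u)c_0+ur\rho^{-1/2}\big)-u\tau r\,\omega(-y)+o(1).$$
For a small fixed $u>0$, (F5) shows that this is at most $-c$, uniformly in $(y,s)$.

Lemma 4 permits a union bound over all pairs, and the approximation error is $O(\epsilon\Omega)$. Thus w.h.p. (9) is negative on the whole unit sphere. No hyperplane separates $0$ from the compact convex set $\mathcal C_\tau$, so $0\in\mathcal C_\tau$.

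Now suppose that $A(\tau)<\rho^{-1/2}$, and restrict $\mathcal G$ to $\mathbb S_n^0$. Let $\mathsf W$ be the $1$-Wasserstein distance between the empirical law of the $h_i^0$ and the law of $G$. Then $\mathbb E\mathsf W\to0$. An optimal coupling and Definition 1 give, for all $S\in\mathcal S$,
$$\frac{\langle S,h\rangle}q\le A(\tau)\frac{\|S\|}{\sqrt q}+r\mathsf W+\Big|\frac1q\sum_i\operatorname{tr}h_i\Big|.$$
The right side of (11) is therefore at least $(\rho^{-1/2}-A(\tau)-o(1))\sqrt q$. By Gaussian concentration and the minimax theorem, w.h.p.
$$\max_{x\in\mathbb S_n^0,\ \|x\|_F\le1}\frac1q\sum_if(\mathcal G_ix)=\frac1q\min_{S\in\mathcal S}\|\mathcal G^*S\|_F\ge c.$$
The maximizer is the direction of the point of least norm in $\mathcal G^*\mathcal S$. By rotational invariance, it is uniform on the unit sphere of $\mathbb S_n^0$ when that point is nonzero. Its operator norm is thus w.h.p. at most $\epsilon$.

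Take $y=0$ and $\mathcal X=\{x\in\mathbb S_n^0:\|x\|_F\le1,\ \|x\|\le\epsilon\}$. Since $F^G\ge0$, we get $\mathbb EF^G\ge c/2$. Lemma 4 and (9) now give the distance bound. ∎

**Lemma 6.** *For every $c_1>0$, $\mathbb P(\|X_*\|_F\ge c_1n\text{ and }\delta_*<1)\to0$.*

*Proof.* On this event, some solution has every $Z_i$ in the interior of $\mathcal K$. Hence $(\Phi_i^*X_*)^0=0$ for all $i$.

Fix an integer $\ell$. Let $\Pi$ project onto the orthogonal complement of $\sum_{j>\ell}\Phi_j\mathbb S_r^0$ in $\mathbb S_n^0$, and put $X_0=\Pi\sum_{j>\ell}\Phi_jI$. On the event,
$$X_*=\Pi X_*=X_0+\sum_{j\le\ell}\Pi\Phi_j(I+Z_j).$$
By (F1), $\|\Phi_i^*\Pi\Phi_j\|=O_P(1/n)$ for distinct $i,j\le\ell$. Up to probability $o(1)$, the event therefore implies
$$\|X_0\|_F\ge c_1n/2,\qquad \|(\Phi_i^*X_0)^0\|_F\le r+1\quad(i\le\ell).$$
Condition on the $U_j$ with $j>\ell$, and suppose that the first inequality holds. The other $\ell$ inequalities are independent. By (F3) and (F5), each fails with probability at least some $c_2>0$ independent of $\ell$. The probability in the lemma is thus at most $(1-c_2)^\ell+o(1)$. Let $\ell\to\infty$. ∎

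### A.4 Proof of Theorem 2

**Part (a).** Here $\sigma^2\log q\le\beta^{-2}+o(1)<1$, so $k=q$ for large $n$. The claim is (7).

**Part (b).** Passing to subsequences, we may assume that $\sigma$ converges. If its limit is $0$, then $\beta\sigma\sqrt L=(1+o(1))\min(\theta,\beta)$ has lower limit above $1$, and (7) applies. Otherwise Lemma 5 with $\tau=1$ gives $\|X_*\|_F\ge cn$ w.h.p., and Lemma 6 applies.

**Part (c).** Let $0<\tau'<\tau$. By Lemma 5, w.h.p. the inequality $\delta_*\le\tau'$ would force $\|X_*\|_F\ge cn$. Lemma 6 excludes this. If instead $\tau<\tau'\le1$, then w.h.p. $0\in\mathcal C_{\tau'}$, so $X_*=0$ and $\delta_*\le\tau'$.

**Part (d).** By separation and the formula for $f$, we have $0\in\mathcal C_\tau$ exactly when
$$-\langle T,x\rangle\le\tau r\sum_i\lambda_{\max}\big((\Phi_i^*x)^0\big)$$
for all $x\in\mathbb S_n^0$ with $\|x\|_F=1$. By (F3)–(F5), the least such $\tau$ is
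$$\tau_*=(1+o_P(1))\,\frac n{\sqrt2\,m}\max_{\|x\|_F=1}\frac{-\langle T,x\rangle}{\omega(x)}. \tag{12}$$

Split $x=y+x'$ at the eigenvalue level $\epsilon$, as before. The nuclear norm of $y$ is at most $n^{1/4}$, so (F2) gives $\langle T,y\rangle=o_P(\sqrt m)$ uniformly. Since $y$ and $x'$ have orthogonal ranges, $\Psi_1y$ and $\Psi_1x'$ are independent and centred. Jensen's inequality gives $\omega(x)\ge\omega(x')$.

The matrix $\Psi_1x'$ is a weighted sum of independent copies of the isotropic matrix $(gg^\top-I)/\sqrt2$, with $g$ standard Gaussian in $\mathbb R^r$. The weights are the eigenvalues of $x'$, of modulus at most $\epsilon$. Lyapunov's central limit theorem and the bounded second moments give, uniformly,
$$\omega(x')=\omega_r\|x'\|_F+o(1).$$
Since $-\langle T,x'\rangle\le\|T\|_F\|x'\|_F$ and $\omega(x)\ge c$, the maximum in (12) is at most $(1+o_P(1))\sqrt m/\omega_r$. The matrix $x=-T/\|T\|_F$ attains this asymptotically, because its operator norm is w.h.p. at most $\epsilon$ by (F2).

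Thus $\tau_*=(1+o_P(1))\,n/(\omega_r\sqrt{2m})$. In particular, w.h.p. $\tau_*<1$, so $X_*=0$ and $\delta_*=\tau_*$. ∎

## References

1. Bandeira, A.S., Maillard, A.: Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787
2. Bao, C., Quan, Y., Ji, H.: A convergent incoherent dictionary learning algorithm for sparse coding. In: ECCV (2014)
3. Benedetto, J.J., Fickus, M.: Finite normalized tight frames. Adv. Comput. Math. (2003)
4. de la Cerda, S., Potechin, A., Tulsiani, M., Xu, J.: Sharp phase transition for ellipsoid fitting. arXiv:2608.12415
5. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications. Springer (1998)
6. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. (1985)
7. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis. Springer (1988)
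8. Koehler, F., Sohn, Y.: Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372
9. Koike, Y.: Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. arXiv:1709.00353
10. Livezey, J.A., Bujan, A.F., Sommer, F.T.: Learning overcomplete, low coherence dictionaries with linear inference. JMLR (2019)
11. Massey, P., Rios, N., Stojanoff, D.: Frame completions with prescribed norms: local minimizers and applications. Adv. Comput. Math. (2017)
12. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
13. Meckes, E.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
14. Misiakiewicz, T., Wen, G.G.: The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184
15. Nourdin, I., Peccati, G., Viens, F.: Comparison inequalities on Wiener space. Stochastic Process. Appl. (2014)
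16. Ramirez, I., Sprechmann, P., Sapiro, G.: Classification and clustering via dictionary learning with structured incoherence and shared features. In: CVPR (2010)
17. Tropp, J.A.: Greed is good: algorithmic results for sparse approximation. IEEE Trans. Inf. Theory (2004)
18. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
19. Yu, W., Rhee, W., Boyd, S., Cioffi, J.M.: Iterative water-filling for Gaussian vector multiple-access channels. IEEE Trans. Inf. Theory (2004)
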